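# An Additive Price for Dependence in Orthogonal Learning on Regular Networks with I.I.D. Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Yuan estimate heterogeneous spillover effects by orthogonal learning with an attention model. Their error bound multiplies the complexity of the model by a measure of network dependence. We show that the two costs add when covariates are i.i.d. Let the network be $d$-regular with $n$ units, let the model have entropy $V$, and let each unit be dependent on at most $D$ units. Assume bounded outcomes and temperature, a nondegenerate treatment covariance, and fixed nuisance estimates. Up to a nuisance term, their estimator then has error $O(d(V+D\log n)/n)$ if components have at most $D$ units, or if $n\gtrsim D^2(V+D^2\log n)$. Without either condition, its error is $O(((V+D)/n)^{1/3})$. We also construct experiments in which every estimator has error at least of order $d(v+D/\log D)/n$. The construction applies to components of size $D$ whose diameter lies within the dependence range, models that interpolate $v\ge d^2$ points, and $n\ge D^2(v+D)$. For shallow ReLU networks in this regime, the bounds agree up to logarithms. The upper bounds rest on a multiplier inequality for dependency graphs in which the multipliers may depend on the covariates.

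## 1 Introduction

On a network, the treatments and outcomes of nearby units are dependent. Wu and Yuan [1] allow dependence up to graph distance $2K$ and fit direct and spillover effects by minimizing a residualized squared loss. Up to logarithms, the leading term in their Theorem 2 is $d_K\sqrt{V/n}$. Here $d_K$ is the size of the largest $K$-hop neighborhood and $V$ is the entropy of the model.

Two questions determine how far this can be improved. *First*, is the square root needed? For squared loss, one expects localization to remove it. *Second*, must dependence multiply complexity? A unit can be dependent on $D\le(1+d_K)^2$ units, and the usual analysis reduces the sample size from $n$ to $n/D$. This suggests the rate $DV/n$. We show that it can be far too pessimistic.

**Running example: a campaign across towns.** Arrange the voters of each town in a $q\times q$ array, and link two voters who share a street (row) or a workplace (column). With $K=1$, all $D=q^2$ voters of a town may be dependent. The bound of [1] vanishes only if the number of *towns* is much larger than $V$. With i.i.d. voter covariates, we show that it suffices for the number of *voters* to be much larger than $V$, provided the number of towns grows.

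Earlier work falls into two groups. General results for dependency graphs split the sample into independent subsets and pay a multiplicative factor [2–5]. For mixing sequences, Ziemann et al. [6] replace this factor by the largest variance in any one direction. That variance still multiplies the complexity, and it can be of order $D$ with i.i.d. covariates.

Additive behavior is known in more special settings. Shimizu [7] finds it in the variance of kernel regression under cluster sampling. The multiplier inequality of Han and Wellner [8] covers general classes and dependent multipliers, but requires the multipliers to be independent of the covariates. Confounded treatments generally violate this requirement.

We make two contributions. *First*, we give lower bounds for all estimators, using experiments that look fully randomized within each neighborhood (Section 3). *Second*, we show that the estimator of [1] attains an additive rate, under the conditions stated in Section 4. The multiplier inequality behind this result requires no smoothness or linearity of the function class.

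## 2 Problem setup

The network is a $d$-regular graph on $n\ge3$ units, with covariates $X_i\in[0,1]^p$, treatments $T_i\in\{0,1\}$ and outcomes $Y_i$.

**Neighborhood notation.** Let $\bar{\mathcal N}_r(i)$ be the closed ball of radius $r$, and write $\bar{\mathcal N}(i)=\bar{\mathcal N}_1(i)$. Fix $K\ge1$ and an integer $D\ge\max_i|\bar{\mathcal N}_{2K}(i)|$.

**Target estimands.** Following [1], a parameter is $\theta=(\tilde W,W,\beta)\in\Theta=\mathcal H\times[0,\bar\beta]$, where $\mathcal H$ is a class of pairs of functions bounded by $B$. The effect vector $\tau_i(\theta)\in\mathbb R^{\bar{\mathcal N}(i)}$ has entries

$$
\tau_{ii}=\tilde W(X_i),\qquad
\tau_{ij}=\frac{w_{ij}e^{\beta|w_{ij}|}}{\sum_{k\sim i}e^{\beta|w_{ik}|}}\quad(j\sim i),\qquad w_{ij}=W(X_i,X_j).
$$

The error of an estimator is $\mathrm{Err}=n^{-1}\sum_i\|\hat\tau_i-\tau_i(\theta^\star)\|_2^2$.

Let $V\ge\log n$ be such that $\mathcal H$ contains a $1/n$-net in supremum norm of size at most $e^V$. For the ReLU classes of [1], their covering bound supplies such a $V$.

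**Assumption 1 (Covariates).** The $X_i$ are i.i.d.

**Assumption 2 (Local dependence).** Put $O_i=(Y_i,T_{\bar{\mathcal N}(i)},X_{\bar{\mathcal N}_K(i)})$. If two sets of units are at distance more than $2K$, the corresponding collections of $O_i$ are independent.

**Assumption 3 (Outcome model and overlap).** We have $|Y_i|\le M$, and the law of $(Y_i,T_{\bar{\mathcal N}(i)})$ given $X$ depends only on $X_{\bar{\mathcal N}_K(i)}$. Put $m_i=\mathbb E[Y_i\mid X]$ and $e_j=\mathbb E[T_j\mid X]$. For some $\theta^\star\in\Theta$ and $\lambda>0$,

$$
\mathbb E[Y_i\mid X,T_{\bar{\mathcal N}(i)}]=m_i+\sum_{j\in\bar{\mathcal N}(i)}(T_j-e_j)\tau_{ij}(\theta^\star),
\qquad
\mathrm{Cov}(T_{\bar{\mathcal N}(i)}\mid X)\succeq\lambda I .
$$

The appendix of [1] assumes independent covariates, while its main text requires independence only at a distance. We also require a common distribution.

The eigenvalue bound is what the proof in [1] uses. It is deduced there from a bound $\rho<1$ on pairwise correlations, but that deduction fails in general. Treating a uniformly random half of a clique of even size gives correlations $-1/d$ and a singular covariance. We therefore assume the eigenvalue bound directly.

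## 3 Lower bounds under local dependence

Say that $\mathcal H$ *interpolates $v$ points* if there are distinct $x_1,\dots,x_v$ with the following property. For all $a,b\in[0,1]^v$, some $(\tilde W,W)\in\mathcal H$ has $\tilde W(x_l)=a_l$ and $W(x_k,x_l)=b_l$ for all $k,l$.

ReLU networks with one hidden layer, width $v$ and weights $O(v)$ have this property, by piecewise linear interpolation in one coordinate. For fixed $p$ and $v\le n$, they have $V=O(v\log n)$.

Throughout this section, $\mathcal H$ interpolates $v$ points, $B,M\ge1$ and $\lambda\le1/4$. The network is **any $d$-regular graph whose components all have $D$ units and diameter at most $2K$**. For example, disjoint Hamming graphs on $[q]^{2K}$ have $d=2K(q-1)$ and $D=q^{2K}$.

**Theorem 1.** *Suppose $n\ge D^2(v+D)$. For every estimator, some law satisfying Assumptions 1–3 has $\mathbb E\,\mathrm{Err}\ge dv/(10n)$. If also $v\ge d^2$, some such law has*

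$$
\mathbb E\,\mathrm{Err}\ \ge\ \frac{d}{10n}\max\Big\{v,\ \frac{D}{3+\log D}\Big\}.
$$

*These laws have $\beta=0$ and known nuisances $m_i=0$, $e_j=1/2$. Given $X$, the treatments in each closed neighborhood are independent fair coins.*

The construction reuses treatment coins among units that have the same covariate and share no neighborhood. It also satisfies Assumptions 1–4 of [1], with $\rho=0$.

The next result holds at every sample size and shows the role of Assumption 1.

**Proposition 2.** *For every estimator:*

1. *Some law satisfying Assumptions 1–3 has $\mathbb E\,\mathrm{Err}\ge\frac1{10}\min\{1,\max(v,D)/n\}$.*
2. *Some law satisfying Assumptions 2–3, with a common covariate in each component, has $\mathbb E\,\mathrm{Err}\ge\frac1{10}\min\{1,vD/n\}$.*

*In both cases the nuisances are known.*

Thus homophily in the covariates can force the product of dependence and complexity.

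## 4 Orthogonal estimation at the additive rate

### 4.1 Theoretical analysis

As in the appendix of [1], we treat the nuisance estimates as fixed. For each $i$, the estimates $\hat m_i\in[-M,M]$ and $\hat e_j\in[0,1]$, $j\in\bar{\mathcal N}(i)$, are functions of $X_{\bar{\mathcal N}_K(i)}$. Let $\hat\theta$ minimize $\sum_i\ell_i(\theta)$ over $\Theta$, where

$$
\ell_i(\theta)=\Big(Y_i-\hat m_i-\sum_{j\in\bar{\mathcal N}(i)}(T_j-\hat e_j)\tau_{ij}(\theta)\Big)^2 .
$$

Define

$$
r_m^4=\frac1n\sum_i\mathbb E(\hat m_i-m_i)^4,\qquad
r_e^4=\frac1n\sum_j\mathbb E(\hat e_j-e_j)^4,\qquad
\eta=d\,r_e^2(r_m^2+r_e^2).
$$

**Theorem 3.** *Under Assumptions 1–3, there are constants $C,C_0$, depending only on $B,\bar\beta,M,\lambda$, with the following properties. On every $d$-regular network, the estimator $\hat\tau=\tau(\hat\theta)$ satisfies*

$$
\mathbb E\,\mathrm{Err}\le C\Big\{\Big(\frac{V+D}{n}\Big)^{1/3}+\eta\Big\}.\tag{1}
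$$

*If every component has at most $D$ units, or if $n\ge C_0D^2(V+D^2\log n)$, then also*

$$
\mathbb E\,\mathrm{Err}\le C\Big\{\frac{d\,(V+D\log n)}{n}+\eta\Big\}.\tag{2}
$$

Take the networks and shallow ReLU classes of Section 3, with known nuisances. For $v\ge d^2$ and $n\ge D^2(v+D)$, Theorems 1 and 3 show that the minimax error is

$$
\frac{d\,(v+D)}{n}\qquad\text{up to logarithmic factors.}
$$

Without these two restrictions, (1) and Proposition 2 still place the consistency threshold at $n\asymp v+D$, up to a logarithm. The bound in [1] requires $n\gg d_K^2V$.

### 4.2 A multiplier inequality

**Condition (H).** There are at most $n$ pairs $(\xi_i,U_i)$. The $U_i$ are i.i.d. with law $P$, $|\xi_i|\le1$, and $\mathbb E[\xi_i\mid U_i]=0$. The pairs have a dependency graph $\mathcal G$ whose closed neighborhoods have size at most $D$. That is, disjoint index sets with no edge between them give independent collections of pairs.

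Write $S(f)=\sum_i\xi_if(U_i)$, and let $\|f\|$ be the $L_2(P)$ norm.

**Theorem 4.** *Assume (H). Let $\mathcal F$ consist of at most $e^V$ functions bounded by one, where $V\ge\log n$, and let $0<\mu\le1$. The following hold with absolute constants $C,C_1$.*

*(a) If every component of $\mathcal G$ has at most $D$ vertices, then*

$$\mathbb E\max_{f\in\mathcal F}\{S(f)-\mu n\|f\|^2\}\le(32V+2D)/\mu .$$

*(b) For any $\mathcal G$, if $n\ge C_1D^2(V+D^2\log n)$, then*

$$\mathbb E\max_{f\in\mathcal F}\{S(f)-\mu n\|f\|^2\}\le C(V+D\log n)/\mu .$$

*(c) For any $\mathcal G$ and $n$,*

$$\mathbb E\max_{f\in\mathcal F}S(f)\le Cn^{2/3}(V+D)^{1/3}.$$

The multipliers may inspect all nearby covariates and align themselves with members of $\mathcal F$. A single function can thereby have its variance inflated by a factor $D$. The theorem shows that this cannot happen in many directions at once.

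## 5 Conclusion

On regular networks with i.i.d. covariates, the sample size needed by the estimator of [1] depends on the sum of dependence and complexity. In the regime of Theorem 1, the rate (2) is optimal up to logarithms.

We do not know whether (2) holds on all regular networks without the sample-size condition. We have not treated irregular degrees or the cross-fitting step. Our constants also depend on $\bar\beta$ more strongly than the logarithmic factor in [1].

## Appendix A. Related Work

Recent minimax theory under interference [9, 10] concerns average effects in design-based experiments. Rates for attention-style interaction kernels [11] concern independent sequences.

Our proofs borrow several standard ideas. The lower bounds use Assouad's method, and the penalized maxima follow [12]. Theorem 4(b) uses the connected-set expansion familiar from lattice gases [13] and the minimax argument behind Pietsch's domination theorem. Theorem 4(c) uses the stability of regularized optimization [14] and the deletion of a neighborhood, as in Stein's method.

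## Appendix B. Technical Preliminaries and Notation

The symbols $\sigma_i$ denote independent fair signs. Constants $c,C$ may change between lines. We use four known facts.

**(F1)** If $t>0$ and $\mathbb Ee^{tZ_k}\le1$ for $k=1,\dots,m$, then $\mathbb E\max_kZ_k\le(\log m)/t$.

**(F2) Symmetrization and contraction.** For independent centered processes $Z_i(t)$ and constants $c_t$,

$$\mathbb E\sup_t\Big\{\sum_iZ_i(t)+c_t\Big\}\le\mathbb E\sup_t\Big\{2\sum_i\sigma_iZ_i(t)+c_t\Big\}.$$

The contraction principle permits an additive term [15]. Hence, for independent $U_i$ and deterministic functions $g_{t,i}$,

$$
\mathbb E\sup_t\Big\{\sum_i\big(|g_{t,i}(U_i)|-\mathbb E|g_{t,i}(U_i)|\big)+c_t\Big\}
\le\mathbb E\sup_t\Big\{2\sum_i\sigma_ig_{t,i}(U_i)+c_t\Big\}.\tag{3}
$$

**(F3) Finner's inequality [16].** Let $Z_i\ge0$ be functions of independent variables, each of which enters at most $k$ of the $Z_i$. Then $\mathbb E\prod_iZ_i\le\prod_i(\mathbb EZ_i^k)^{1/k}$.

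**(F4) Majorizing measures [17].** Let $(\Gamma_t)_{t\in\mathcal T}$ be a centered Gaussian process on a finite set, with its canonical distance. There are $\mathcal T_k\subseteq\mathcal T$ with $|\mathcal T_k|\le2^{2^k}$ and

$$\max_t\sum_{k\ge0}2^{k/2}\operatorname{dist}(t,\mathcal T_k)\le C\,\mathbb E\max_t\Gamma_t .$$

## Appendix C. Proof of the Lower Bounds (Theorem 1 and Proposition 2)

A unit has *type* $l$ if its covariate is $x_l$. Let $N_l$ be the number of such units.

**Lemma 5.** *Let the laws $P_u$, $u\in\{0,1\}^v$, share the same distribution of $X$, with $\mathbb EN_l=n/v$ and $\mathbb EN_l^2\le2(n/v)^2$. Suppose that, for each unit $j$ of type $l$, a fixed set of $k$ entries in column $j$ of the effect matrix equal $2bu_l$. Suppose also that $\mathrm{KL}(P_u,P_{u'})\le1/3$ whenever $u,u'$ differ in one coordinate. Then every estimator has $\max_u\mathbb E_u\mathrm{Err}\ge0.4\,kb^2$.*

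*Proof.* Let $u,u'$ differ in coordinate $l$. For any estimate, the contributions of these type-$l$ entries to the two errors sum to at least $2b^2kN_l/n$.

Let $\mathrm{TV}(X)$ be the total variation distance between the two laws given $X$. Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(X)^2\le1/6$. By Cauchy–Schwarz,

$$
\int N_l\min(dP_u,dP_{u'})=\mathbb E[N_l(1-\mathrm{TV}(X))]\ge(1-3^{-1/2})\frac nv\ge0.4\,\frac nv .
$$

Under the uniform prior on $u$, each type therefore contributes at least $0.4\,kb^2/v$ to the risk. ∎

We also use the following bound. If two $\{\pm1\}$-valued variables have means $y,y'\in[-\frac12,\frac12]$, their divergences satisfy $\mathrm{KL}\le\chi^2\le\frac43(y-y')^2$.

### C.1 Proof of Theorem 1

**Construction.** Draw the types independently and uniformly. Generate the components independently, as follows.

Using the covariates of a component, partition it into *groups*. The units of a group must have the same type and be pairwise at distance at least three. Give each group $g$ an independent fair sign $s_g$, and set $T_j=(1+s_g)/2$ for $j\in g$.

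Fix $b\le1/(2D)$. Under $P_u$, all units of the component report the same outcome $Y\in\{\pm1\}$, with

$$
\mathbb E[Y\mid X,T]=b\sum_gu_{\mathrm{type}(g)}s_g\in[-\tfrac12,\tfrac12].
$$

**Verification of the model.** The units of a closed neighborhood lie in distinct groups, so their treatments are independent fair coins. Averaging over the other signs gives

$$
\mathbb E[Y_i\mid X,T_{\bar{\mathcal N}(i)}]=\sum_{j\in\bar{\mathcal N}(i)}2b\,u_{\mathrm{type}(j)}\,(T_j-\tfrac12).\tag{4}
$$

This is the attention model with $\beta=0$, $\tilde W(x_l)=2bu_l$ and $W(x_k,x_l)=2bd\,u_l\le1$. Assumptions 1 and 3 follow. Assumption 2 holds because units at distance more than $2K$ lie in different components.

To obtain potential outcomes, set $Y_i(t)=Y_i$ when $t$ agrees with $T$ on $\bar{\mathcal N}(i)$. For each other local assignment, draw a fresh sign whose mean is (4) evaluated at $t$. The law of $Y_i(t)$ given $(X,T_{\bar{\mathcal N}(i)})$ does not depend on $T_{\bar{\mathcal N}(i)}$. Thus the identification assumptions of [1] hold.

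**Information.** Let $\kappa$ bound the expected number of groups of any one type in a component. Flipping $u_l$ changes the mean of $Y$ by $\pm b\sum_{g:\,\mathrm{type}(g)=l}s_g$ and leaves the law of $(X,T)$ unchanged. Hence

$$\mathrm{KL}(P_u,P_{u'})\le\frac43\cdot\frac nD\cdot b^2\kappa .$$

Take $b^2=D/(4n\kappa)$, which is admissible if $n\kappa\ge D^3$. The moment conditions of Lemma 5 hold because $N_l$ is binomial and $v\le n$. With $k=d+1$, the lemma gives risk at least $dD/(10n\kappa)$.

**Choice of groups.** Singleton groups give $\kappa=D/v$. This is admissible because $n\ge D^2v$, and it proves the first bound.

Now let $v\ge d^2$. Greedily color the type-$l$ units so that units within distance two get different colors, and take the color classes as groups. This uses at most $1+\max_jH_j$ colors, where $H_j$ counts the other type-$l$ units within distance two of $j$.

Each $H_j$ is binomial with mean at most $d^2/v\le1$, so $\mathbb Ee^{H_j}\le e^2$. By (F1), we may take $\kappa=3+\log D$. This is admissible because $n\ge D^3$, and it proves the second bound. ∎

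### C.2 Proof of Proposition 2

Use blocks of size $s$, either single units ($s=1$) or components ($s=D$). Fix an integer $1\le v'\le\min(v,n/s)$. Independently for each block, draw a common type $l$ uniformly from $[v']$ and a sign $\zeta$ with mean $bu_l$, where $b^2=v's/(4n)$.

Let all treatments be independent fair coins, and put $Y_i(t)=(2t_i-1)\zeta$. Then $\tau_{ii}=2bu_l$, the spillovers vanish, and Assumptions 2–3 hold. Neighboring laws have divergence at most $\frac43b^2n/(sv')=1/3$. Lemma 5 with $k=1$ gives risk at least $v's/(10n)$.

Assumption 1 holds when $s=1$, and also when $s=D$ and $v'=1$. These two cases prove part 1. For part 2, take $s=D$ and $v'=\min(v,n/D)$. ∎

## Appendix D. Proof of the Estimation Bound (Theorem 3)

We reduce the theorem to Theorem 4, which is proved in Appendix E. Define

$$
Z(\theta)=\sum_i\{\mathbb E[\ell_i(\theta)\mid X]-\ell_i(\theta)\},\qquad
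\Delta(\theta,\theta')=\sum_i\|\tau_i(\theta)-\tau_i(\theta')\|_2^2,\qquad
\bar\Delta=\mathbb E\Delta .
$$

For two parameters with the same temperature, put

$$\|\theta-\theta'\|^2=\mathbb E(\tilde W-\tilde W')(X_1)^2+\mathbb E(W-W')(X_1,X_2)^2 .$$

### D.1 Two properties of the attention map

**Lemma 6.** *There are countably many weights $p_\omega\ge0$, with $\sum_\omega p_\omega\le C$, such that for all $\theta,\theta'$,*

$$
Z(\theta)-Z(\theta')=\sum_\omega p_\omega\sum_{i\in I_\omega}\xi_i^\omega\,(F_\theta^\omega-F_{\theta'}^\omega)(U_i^\omega).
$$

*For each $\omega$, the pairs $(\xi_i^\omega,U_i^\omega)_{i\in I_\omega}$ satisfy (H) for the graph joining units at distance at most $2K$. Moreover, $|F_\theta^\omega|\le1/2$, and $\|F_\theta^\omega-F_{\theta'}^\omega\|\le\|\theta-\theta'\|$ when the temperatures agree.*

*Proof.* The bipartite double cover of the network splits into $d$ perfect matchings. So there are permutations $\pi_1,\dots,\pi_d$ such that $\pi_1(i),\dots,\pi_d(i)$ are the neighbors of $i$.

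Put $w_j=W(X_i,X_{\pi_j(i)})$ and $y_j=e^{\beta(|w_j|-B)}$. Then $0\le1-y_j\le\gamma$, where $\gamma=\max(\frac12,1-e^{-\bar\beta B})<1$. For a word $k=(k_1,\dots,k_s)\in[d]^s$, define

$$G_{\theta,k}(i)=w_{k_1}y_{k_1}\prod_{l=2}^s(1-y_{k_l}).$$

Expanding the reciprocal of $d^{-1}\sum_jy_j$ as a geometric series gives

$$\tau_{i,\pi_j(i)}(\theta)=\sum_{k:\,k_1=j}d^{-|k|}G_{\theta,k}(i).$$

Represent the direct effect by the empty word, with $G_{\theta,\varnothing}(i)=\tilde W(X_i)$.

Now expand the square in $\ell_i$. Apart from a term free of $\theta$, we obtain one term for each word and each ordered pair of words. A term of total length $s$ is a product of three factors:

- the weight $d^{-s}$;
- a bounded function $a_i$ of $O_i$, free of $\theta$;
- either $G_{\theta,k}(i)$ or $G_{\theta,k}(i)G_{\theta,k'}(i)$.

In $Z$, the second factor becomes $\mathbb E[a_i\mid X]-a_i$. By Assumption 3, this is a bounded function of $O_i$ with zero mean given $X$. Rescale it by a constant to obtain $\xi_i$.

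The third factor is the same function, for every $i$, of $U_i=(X_i,(X_{\pi_j(i)})_{j\in J})$. Here $J$ is the set of letters used. This factor is bounded by $C\gamma^s$. At fixed $\beta$, it is $C\gamma^s$-Lipschitz in each of its at most $s+2$ arguments, which are values of $W$ or $\tilde W$. Dividing by $C(s+2)\gamma^s$ gives a function $F_\theta$ with the stated bounds.

Each covariate occurs in at most $s+1$ of the $U_i$. Greedy coloring therefore splits the units into at most $(s+1)^2$ classes, within which the $U_i$ use disjoint covariates and are i.i.d.

Let $\omega$ index a term together with one of its classes. There are $(s+2)d^s$ terms of total length $s$. Hence the total weight is at most $C\sum_s(s+2)^4\gamma^s\le C$. ∎

**Lemma 7.** *If $\theta,\theta'$ have the same temperature, then $n\|\theta-\theta'\|^2\le Cd\,\bar\Delta(\theta,\theta')$.*

*Proof.* Fix a unit $i$, with neighbor scores $w_j$. Put $z=d^{-1}\sum_je^{\beta|w_j|}$ and $t_j=d\tau_{ij}$. Let $\psi$ be the inverse of $w\mapsto we^{\beta|w|}$. It is 1-Lipschitz, and $w_j=\psi(zt_j)$.

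The function $\phi(z,t)=e^{\beta|\psi(zt)|}/z$ satisfies

$$
\frac1d\sum_j\phi(z,t_j)=1,\qquad \partial_z\phi=-\frac{\phi}{z(1+\beta|\psi(zt)|)} .
$$

On the region $1\le z\le e^{\bar\beta B}$, $|t|\le Be^{\bar\beta B}$, we have $\partial_z\phi\le-c$, and $\phi$ is $C$-Lipschitz in $t$. Comparing the first identity for $\theta$ and $\theta'$ gives $|z-z'|\le Cd^{-1}\sum_j|t_j-t_j'|$. Consequently,

$$
\frac1d\sum_j(w_j-w_j')^2\le\frac Cd\sum_j(t_j-t_j')^2=Cd\sum_{j\sim i}(\tau_{ij}-\tau_{ij}')^2 .
$$

Add the direct effect, take expectations, and sum over $i$. ∎

### D.2 Final proof of Theorem 3

**Basic inequality.** Put

$$\delta_i=\tau_i(\theta)-\tau_i(\theta^\star),\qquad \epsilon_i=(e_j-\hat e_j)_{j\in\bar{\mathcal N}(i)},\qquad b_i=m_i-\hat m_i-\langle\epsilon_i,\tau_i(\theta^\star)\rangle .$$

Assumption 3 gives

$$
\begin{aligned}
\mathbb E[\ell_i(\theta)-\ell_i(\theta^\star)\mid X]
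&=\delta_i^\top\mathrm{Cov}(T_{\bar{\mathcal N}(i)}\mid X)\delta_i+\langle\epsilon_i,\delta_i\rangle^2-2b_i\langle\epsilon_i,\delta_i\rangle\\
&\ge\frac\lambda2\|\delta_i\|_2^2-\frac2\lambda b_i^2\|\epsilon_i\|_2^2 .
\end{aligned}
$$

Since $|\tau_{ij}|\le C/d$ for $j\sim i$, we have $\sum_i\mathbb Eb_i^4\le Cn(r_m^4+r_e^4)$. Also $\sum_i\mathbb E\|\epsilon_i\|_2^4\le n(d+1)^2r_e^4$. Cauchy–Schwarz and the optimality of $\hat\theta$ yield

$$
\frac\lambda2\,\mathbb E\Delta(\hat\theta,\theta^\star)\le\mathbb E[Z(\hat\theta)-Z(\theta^\star)]+Cn\eta.\tag{5}
$$

**Discretization.** Let $\Theta_0=\mathcal H_0\times\mathcal B$ be a product of $1/n$-nets, enlarged to contain $\theta^\star$. Then $\log|\Theta_0|\le CV$ and $\log|\mathcal B|\le C\log n$. The map $\theta\mapsto\tau_i(\theta)$ is $C$-Lipschitz from the supremum norm to $\ell_1$. Rounding $\hat\theta$ to $\Theta_0$ therefore changes both sides of (5) by at most $C$.

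Lemma 6 and Theorem 4(c) give

$$\mathbb E\max_{\theta\in\Theta_0}\{Z(\theta)-Z(\theta^\star)\}\le Cn^{2/3}(V+D)^{1/3},$$

which proves (1).

**Comparison at a fixed temperature.** For $\beta\in\mathcal B$, let $\theta_\beta$ minimize $\bar\Delta(\cdot,\theta^\star)$ over $\mathcal H_0\times\{\beta\}$. If $\theta\in\Theta_0$ has temperature $\beta$, then $\bar\Delta(\theta,\theta_\beta)\le4\bar\Delta(\theta,\theta^\star)$. By Lemma 7,

$$n\|\theta-\theta_\beta\|^2\le Cd\,\bar\Delta(\theta,\theta^\star).$$

For each $\omega$, apply Theorem 4(a) or (b) to $\{F^\omega_\theta-F^\omega_{\theta_\beta}:\theta\in\Theta_0\}$, with $\mu=c/d$ for a small $c$. Summing with the weights of Lemma 6 gives

$$
\mathbb E\max_{\theta\in\Theta_0}\Big\{Z(\theta)-Z(\theta_\beta)-\frac\lambda{16}\bar\Delta(\theta,\theta^\star)\Big\}\le Cd(V+D\log n).\tag{6}
$$

**Comparison across temperatures.** Write $Z(\theta_\beta)-Z(\theta^\star)=\sum_iz_i$. The $z_i$ are bounded centered functions of the $O_i$. With $\delta_i$ evaluated at $\theta_\beta$,

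$$\sum_i\mathbb Ez_i^2\le C\sum_i\mathbb E\|\delta_i\|_1^2\le Cd\,\bar\Delta(\theta_\beta,\theta^\star).$$

Color the dependency graph with $D$ colors and apply Hölder's inequality, as in [2]. For $0<t\le c/D$, this gives $\log\mathbb Ee^{t\sum_iz_i}\le t^2D\sum_i\mathbb Ez_i^2$. Taking $t=c/(dD)$ with $c$ small and using (F1),

$$
\mathbb E\max_{\beta\in\mathcal B}\Big\{Z(\theta_\beta)-Z(\theta^\star)-\frac\lambda{16}\bar\Delta(\theta_\beta,\theta^\star)\Big\}\le CdD\log n.\tag{7}
$$

**Comparison of the two errors.** The summands of $\Delta(\theta,\theta^\star)$ lie in $[0,C]$, and each covariate enters $d+1$ of them. Use (F3) and the bound $e^{-x}\le1-x/2$ on $[0,1]$. For $t=c/d$, we get $\mathbb Ee^{-t\Delta}\le e^{-t\bar\Delta/2}$. By (F1),

$$
\mathbb E\max_{\theta\in\Theta_0}\{\bar\Delta(\theta,\theta^\star)-2\Delta(\theta,\theta^\star)\}\le CdV.\tag{8}
$$

Since $\bar\Delta(\theta_\beta,\theta^\star)\le\bar\Delta(\theta,\theta^\star)$, inequalities (6)–(8) imply

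$$
\mathbb E[Z(\hat\theta)-Z(\theta^\star)]\le\frac\lambda4\,\mathbb E\Delta(\hat\theta,\theta^\star)+Cd(V+D\log n).
$$

Substituting this into (5) proves (2). ∎

## Appendix E. Empirical Process Control with I.I.D. Covariates (Theorem 4)

### E.1 Bounded components: part (a)

Let $c(i)$ be the component of $i$. The component sums are independent and centered. By (F2), it suffices to bound

$$
\mathbb E\max_f\Big\{2\sum_i\sigma_{c(i)}\xi_if(U_i)-\mu n\|f\|^2\Big\}.\tag{9}
$$

An expected maximum over $\sigma$ equals the maximum, over all maps $\varphi$ from sign vectors to $\mathcal F$, of the expectation at $f=\varphi(\sigma)$. For each such map, define

$$g_c=\mathbb E_\sigma[\sigma_c\varphi(\sigma)],\qquad r^2=\mathbb E_\sigma\|\varphi(\sigma)\|^2 .$$

Since $|\xi_i|\le1$, the quantity (9) is at most

$$
\mathbb E\max_\varphi\Big\{2\sum_i|g_{c(i)}(U_i)|-\mu nr^2\Big\}.
$$

The multipliers have disappeared, and only the independent $U_i$ remain.

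Bessel's inequality gives $\sum_c\|g_c\|^2\le r^2$. Therefore

$$2\sum_i\mathbb E|g_{c(i)}(U_i)|\le2r\sqrt{nD}\le\frac{\mu nr^2}{2}+\frac{2D}\mu .$$

Apply (3) with fresh signs $\sigma_i'$, and then undo the exchange of maximum and expectation. This bounds (9) by

$$
\frac{2D}\mu+\mathbb E\max_f\Big\{4\sum_i\sigma_i'\sigma_{c(i)}f(U_i)-\frac{\mu n}2\|f\|^2\Big\}.
$$

The products $\sigma_i'\sigma_{c(i)}$ are independent fair signs. For $|t|\le1$, we have $\mathbb Ee^{t\sigma f(U)}\le e^{t^2\|f\|^2}$. Thus (F1), with parameter $\mu/32$, bounds the last expectation by $32V/\mu$. ∎

### E.2 General graphs at the fast rate: part (b)

For an index set $J$, put $w_J(f)=\mathbb E\prod_{i\in J}\xi_if(U_i)$. Let $A_r(f)$ be the sum of $|w_J(f)|$ over connected sets $J$ of size $r$. Counting rooted plane spanning trees shows that there are at most $n(4D)^{r-1}$ such sets.

The moments $w_J$ factor over connected components and vanish on singletons. Hence

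$$
\mathbb E\prod_i(1+\xi_if(U_i))\le\prod_{J\text{ connected}}(1+|w_J(f)|)\le\exp\sum_{r\ge2}A_r(f).\tag{10}
$$

Let $\mathcal F'$ be the set of differences of elements of $\mathcal F\cup\{0\}$. Quadratic forms below are restricted to the finite-dimensional span of $\mathcal F$ in $L_2(P)$.

**Lemma 8.** *There is an operator $Q\succeq0$ with $\operatorname{tr}Q\le1$ such that, for $q(f)=\langle f,Qf\rangle^{1/2}$ and all $f\in\mathcal F'$,*

$$
A_2(f)\le Cn\{\|f\|^2+Dq(f)^2\},\qquad A_r(f)\le n(8D\|f\|)^{r-1}q(f)\quad(r\ge3).
$$

*Proof.* We construct $Q_r\succeq0$ of trace at most one for each $r\ge2$, and take $Q=\sum_{r\ge2}2^{1-r}Q_r$.

*The case $r\ge3$.* Since the $U_i$ are independent, $w_J(f)=\langle\kappa_J,f^{\otimes r}\rangle$, where $\kappa_J=\mathbb E[\prod_{i\in J}\xi_i\mid U_J]$ is bounded by one. Integrating $\kappa_J$ against $f$ in its first variable defines an operator $L_J$ of Hilbert–Schmidt norm at most one. We have $|w_J(f)|\le\|f\|^{r-1}\|L_Jf\|$.

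Set $Q_r=n^{-1}(4D)^{1-r}\sum_JL_J^*L_J$, summing over connected sets of size $r$. Cauchy–Schwarz gives

$$A_r(f)\le n(4D\|f\|)^{r-1}\langle f,Q_rf\rangle^{1/2},$$

which implies the claim.

*The case $r=2$.* Let $\nu$ be a probability distribution on $\mathcal F'$. Put $H=\mathbb E_\nu f\otimes f$ and $\alpha=\|H\|_{\rm op}$. We claim that

$$
\mathbb E_\nu A_2(f)\le Cn(\operatorname{tr}H+D\alpha).\tag{11}
$$

Here $\operatorname{tr}H=\mathbb E_\nu\|f\|^2$, and $\alpha$ is the maximum of $\mathbb E_\nu\langle f,Q_2f\rangle$ over $Q_2\succeq0$ of trace at most one. So (11) and the minimax theorem supply a single $Q_2$ that works for all $f\in\mathcal F'$.

To prove (11), define for each edge

$$H_{ij}=\mathbb E_\nu\big[\operatorname{sgn}(w_{\{i,j\}}(f))\,f\otimes f\big].$$

Then $-H\preceq H_{ij}\preceq H$, and the nuclear norm of $H_{ij}$ is at most $\operatorname{tr}H$. Hence $\|H_{ij}\|_{\rm op}\le\alpha$ and $\|H_{ij}\|_{\rm HS}\le\chi:=(\alpha\operatorname{tr}H)^{1/2}$. Also,

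$$\mathbb E_\nu A_2(f)=\mathbb E\sum_{\text{edges }\{i,j\}}\xi_i\xi_jH_{ij}(U_i,U_j).$$

A random bipartition cuts each edge with probability $1/2$. It therefore suffices to bound, for a fixed bipartition $(I,J)$,

$$
\mathbb E\max_{t\in\{\pm1\}^J}\sum_{i\in I}\Big|\sum_{j\in J,\,j\sim i}t_jH_{ij}(U_i,U_j)\Big| .
$$

In what follows, the inner sums run over cut edges. Conditioning on $U_J$ and using (3) gives the bound

$$
\sum_{i\in I}\mathbb E\max_t\Big\|\sum_jt_jH_{ij}(\cdot,U_j)\Big\|
+2\sum_{j\in J}\mathbb E\Big|\sum_i\sigma_iH_{ij}(U_i,U_j)\Big| .
$$

The second term is at most $2n\sqrt D\,\chi$. Each maximum in the first term equals $\sup_{\|h\|\le1}\sum_j|(H_{ij}h)(U_j)|$. A second use of (3) bounds its expectation by

$$D\alpha+2\,\mathbb E\Big\|\sum_j\sigma_jH_{ij}(\cdot,U_j)\Big\|\le D\alpha+2\sqrt D\,\chi .$$

Finally, $2\sqrt D\,\chi\le D\alpha+\operatorname{tr}H$. This proves (11). ∎

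**One increment.** Let $g\in\mathcal F'$, $0<t\le1/4$ and $t\|g\|\le1/(16D)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, inequality (10) gives

$$\mathbb Ee^{tS(g)-t^2\sum_ig(U_i)^2}\le\exp\sum_{r\ge2}t^rA_r(g).$$

Independence gives $\mathbb Ee^{t^2\sum_ig(U_i)^2}\le e^{2t^2n\|g\|^2}$. By Cauchy–Schwarz and Lemma 8,

$$
\log\mathbb Ee^{tS(g)/2}\le Cn\big\{t^2(\|g\|^2+Dq(g)^2)+D^2t^3\|g\|^2q(g)\big\}.\tag{12}
$$

Suppose now that

$$\log n\le u\le4V,\qquad\|g\|\le2a,\qquad q(g)\le Ca\sqrt{(\log n)/u}.$$

Choose

$$t=\min\Big\{\frac14,\ \frac{\sqrt{u/n}}{a+\sqrt D\,q(g)}\Big\}.$$

Then $t\|g\|\le2\sqrt{u/n}\le1/(16D)$ for large $C_1$. The right side of (12) is at most $Cu(1+D^2\sqrt{(\log n)/n})\le Cu$. Thus, with probability at least $1-e^{-4u}$,

$$
S(g)\le C\big\{u+\sqrt{nu}\,(a+\sqrt D\,q(g))\big\}.\tag{13}
$$

**Chaining.** Let $\mathcal F_a=\{f\in\mathcal F:\|f\|\le a\}\cup\{0\}$. For a standard Gaussian vector $\Gamma$, the process $\langle Q^{1/2}\Gamma,f\rangle$ has canonical distance $q$. Its expected maximum on $\mathcal F_a$ is at most $a\sqrt{\operatorname{tr}Q}\le a$.

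By (F4), there are maps $\Pi_k:\mathcal F_a\to\mathcal F_a$, each taking at most $2^{2^k}$ values, such that

$$\sum_k2^{k/2}q(f-\Pi_kf)\le Ca\qquad\text{for all }f\in\mathcal F_a .$$

Let $k_0$ and $k_1$ be the least integers with $2^{k_0}\ge\log n$ and $2^{k_1}\ge2V$. Replace $\Pi_{k_1}$ by the identity, and write

$$f=\Pi_{k_0}f+\sum_{k_0<k\le k_1}(\Pi_kf-\Pi_{k-1}f).$$

At level $k$, put $u=2^k$. There are at most $e^{2u}$ possible terms, and each satisfies the hypotheses of (13). For the first term, this follows from $q(\Pi_{k_0}f)\le a$.

Sum (13) along the chain. With probability at least $1-Cn^{-2}$,

$$\max_{f\in\mathcal F_a}S(f)\le C\big\{V+a\sqrt{n(V+D\log n)}\big\}.$$

Take a union bound over dyadic $a\in[1/(2n),1]$. With probability at least $1-C/n$, every $f\in\mathcal F$ satisfies

$$S(f)\le C\big\{V+(\|f\|+1/n)\sqrt{n(V+D\log n)}\big\}\le\mu n\|f\|^2+C(V+D\log n)/\mu .$$

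On the remaining event, $S(f)\le n$. Taking expectations proves part (b). ∎

### E.3 General graphs at every sample size: part (c)

Put $h=((V+D)/n)^{1/3}$. We may assume $h<1$.

Replace the $\xi_i$ by conditionally independent signs with means $\xi_i$. This preserves (H) and, by Jensen's inequality, cannot decrease the expected maximum. So assume $\xi_i\in\{\pm1\}$.

Let $J$ contain each index independently with probability $h$. For an index set $I$, write $S_I(f)=\sum_{i\in I}\xi_if(U_i)$. Bernstein's inequality, applied conditionally on the data, gives

$$
\mathbb E\max_f|S(f)-h^{-1}S_J(f)|\le C\big(\sqrt{nV/h}+V/h\big)\le Chn .
$$

The same bound holds on the convex hull of $\mathcal F$. Let $g_I$ maximize $h^{-1}S_I(g)-hn\|g\|^2$ over this hull, using only the pairs indexed by $I$. It follows that

$$
\mathbb E\max_fS(f)\le\mathbb ES(g_J)+Chn.\tag{14}
$$

Let $\mathcal G_i$ be the closed neighborhood of $i$, and put $\delta_i=g_J-g_{J\setminus\mathcal G_i}$. Adding the strong-concavity inequalities for the two maximizers gives $2hn\|\delta_i\|^2\le2|J\cap\mathcal G_i|/h$. Hence

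$$
\sum_i\|\delta_i\|\le R_J:=\sum_i\Big(\frac{|J\cap\mathcal G_i|}{h^2n}\Big)^{1/2},\qquad
\mathbb ER_J\le n\sqrt{\frac D{hn}}\le hn .
$$

Now

$$
S(g_J)\le|J|+\sum_{i\notin J}\xi_i\,g_{J\setminus\mathcal G_i}(U_i)+\sum_{i\notin J}|\delta_i(U_i)| .
$$

The middle sum has mean zero. Indeed, given $J$, the function $g_{J\setminus\mathcal G_i}$ is independent of $(\xi_i,U_i)$.

For the last sum, condition on $J$ and $U_J$. The remaining $U_i$ are still i.i.d. Bound the sum by its maximum over the $2^{|J|}$ possible sign vectors $\xi_J$.

For each fixed sign vector, the functions $\delta_i$ are fixed. The summands are then independent, lie in $[0,2]$, and have total mean at most $R_J$. Their sum $Z$ thus satisfies $\mathbb Ee^{Z/2}\le e^{R_J}$. By (F1), the expected maximum is at most $2R_J+2|J|$.

Therefore $\mathbb ES(g_J)\le5hn$, and (14) completes the proof. ∎
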